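\documentclass[letterpaper,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}
\title{Secrecy Capacity under a Lower Bound\\ on Information Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless wiretap channels under the requirement that the information density between the message and the eavesdropper's observation is at least $-\epsilon_n$, with $\epsilon_n\to0$, at \emph{every} observation that can occur. This is the guarantee that limits leakage to risk-averse adversaries. For stochastic encoders and vanishing error probability, we characterize the secrecy capacity by a regularized formula and show that the regularization cannot be dropped in general. We obtain a single-letter formula for all binary-input channels and for all eavesdropper channels of full column rank. In the latter case the capacity is that of Csisz\'ar and K\"orner, so secrecy on average can be strengthened to secrecy at every output with no loss in rate. Up to merging proportional columns, no other eavesdropper channel has this property for all main channels. Our codes occasionally send a decoy that accounts for atypical noise. An upper bound on information density, in contrast, strictly lowers the rate already for binary symmetric channels.
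\end{abstract}

\section{Introduction}
Privacy metrics built on \emph{information density} constrain what an adversary believes after each individual outcome. \emph{Local information privacy} (LIP) \cite{calmon,jiang} and its asymmetric version (ALIP) \cite{zarrabian} bound the information density on both sides, while \emph{pointwise maximal leakage} (PML) \cite{pml} bounds it from above. Grosse et al.\ \cite{grosse} gave the lower bound a meaning of its own: it limits the leakage to \emph{risk-averse} adversaries, who minimize a cost. The resulting quantity is called \emph{pointwise maximal cost} in \cite{pmc}, and its worst case is the \emph{maximal realizable cost} of \cite{issa}. It is also shown in \cite{grosse} that either bound controls the other, in a way that depends on the smallest prior probability $p_{\min}$. For a long secret, $p_{\min}$ is exponentially small, and these relations leave a basic question open. How much utility does the lower bound cost, and is the cost the same as for the upper bound?

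We study this question for the \emph{wiretap channel} \cite{wyner,ck}, where utility is the rate at which Alice can send a message to Bob while hiding it from Eve. The usual criteria of weak, strong and semantic secrecy \cite{ck,csiszar,btv,gcp} all average over Eve's observation, so they tolerate rare observations that reveal the message. Ruling these out appears expensive. A binary symmetric channel, for instance, may flip no bit at all and hand Eve the transmitted word.

The closest earlier results concern R\'enyi divergences of infinite order. Resolvability of order $\infty$ was characterized in \cite{yutan,yu}, and R\'enyi secrecy for symmetric channels is studied in \cite{pb23,pb26}. If Bob and Eve have binary symmetric channels with crossover probabilities $p<q<1/2$, randomizing at the resolvability rate of order $\infty$ leaves a message rate of $\log\frac1{1-q}-h(p)$, where $h$ is the binary entropy. This is often negative. The negative orders in \cite{yu} bound an output distribution from below by a fixed reference. That does not bound the information density, whose denominator is the true output distribution and can exceed the reference exponentially at rare outputs. To our knowledge, the secrecy capacity under a lower bound on information density has not been determined before.

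In this paper, we show that the cost depends on whether Eve can \emph{recognize} favorable noise. With vanishing probability, Alice sends a \emph{decoy}: an independent message, encoded with slightly different artificial noise. An observation that lies unusually close to a codeword is then far better explained by a decoy than by the real message. For binary symmetric channels this achieves the full secrecy capacity $h(q)-h(p)$. For an erasure channel, Eve sees that nothing was erased, and the capacity is zero.

\subsection{Summary of contributions and outline}
Section~\ref{sec:decoy} constructs the decoy codes. Section~\ref{sec:cap} gives a regularized capacity formula for all finite-alphabet wiretap channels (Theorem~\ref{thm:main}) and a single-letter formula for a class that contains all binary-input channels (Theorem~\ref{thm:simplex}). It also identifies the eavesdropper channels for which the lower bound is free for every main channel (Theorem~\ref{thm:free}). Section~\ref{sec:rel} treats non-vanishing leakage in the single-letter cases and compares the lower bound with the upper bound.

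\section{System Model and Secrecy Metrics}
All alphabets are finite, logarithms are natural, and $[M]=\{1,\dots,M\}$. Bob's and Eve's channels are row-stochastic matrices $W$ from $\cX$ to $\cY$ and $V$ from $\cX$ to $\cZ$, and $V$ has no zero column. We write $V^n$ for the $n$-fold Kronecker power and treat distributions as row vectors, so an input distribution $\mu$ produces the output distribution $\mu V$. Inequalities between vectors hold entrywise.

A code of length $n$ consists of distributions $P_1,\dots,P_M$ on $\cX^n$ and a decoder $\cY^n\to[M]$. The message $S$ is uniform on $[M]$, and Alice sends $X^n\sim P_S$ using private randomness. Eve knows the code. With $\bar P=\frac1M\sum_sP_s$, the information density is
\[
i(s;z)=\log\frac{P_{S|Z^n=z}(s)}{P_S(s)}=\log\frac{(P_sV^n)(z)}{(\bar PV^n)(z)}.
\]
Maxima over $z$ range over all outputs of positive probability. A rate $R$ is \emph{achievable} under a secrecy criterion if some sequence of codes meets the criterion, has vanishing error probability, and satisfies $\liminf\frac1n\log M\geq R$.

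\subsubsection{Secrecy on average}
Under the criterion $I(S;Z^n)=o(n)$, the supremum of achievable rates is \cite{ck}
\begin{equation}\label{eq:ck}
C_s(W,V)=\max_{P_{UX}}\,\bigl[I(U;Y)-I(U;Z)\bigr],\qquad U-X-(Y,Z).
\end{equation}

\subsubsection{Secrecy at every output}
We consider three measures of the leakage to a single output:
\[
\Lambda(S\to z)=-\min_si(s;z),\qquad \ell(S\to z)=\max_si(s;z),\qquad \Gamma(S\to z)=\log M-H(S|Z^n=z).
\]
By \cite[Thms.~2 and~3]{grosse}, $e^{\Lambda(S\to z)}$ is the largest factor by which observing $z$ can reduce an adversary's minimal expected cost, over all non-negative cost functions. The second measure is PML, and the third is the drop in Shannon entropy.

\begin{definition}[\emph{Secrecy capacity at every output}]
$C_\Lambda(W,V)$ is the supremum of rates achievable with $\max_z\Lambda(S\to z)\to0$. Likewise, $C_\Gamma(W,V)$ is the supremum of rates achievable with $\max_z\Gamma(S\to z)=o(n)$.
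\end{definition}

The condition $\max_z\Lambda(S\to z)\leq\epsilon$ is equivalent to
\begin{equation}\label{eq:lower}
P_sV^n\geq e^{-\epsilon}\bar PV^n\quad\text{for all }s\in[M].
\end{equation}
It says that every posterior contains the prior as a mixture component of weight $e^{-\epsilon}$. Each posterior is then within total variation $1-e^{-\epsilon}$ of the prior, a per-output guarantee of the kind used in \cite{zamani}. Concavity of entropy also gives $\Gamma(S\to z)\leq(1-e^{-\epsilon})\log M$. Reliable codes have $\log M=O(n)$, so $C_\Lambda\leq C_\Gamma$.

\subsubsection{Tilted channels}
A guarantee at every output does not depend on how often each output occurs. This suggests reweighting the columns of $V$.

\begin{definition}[\emph{Tilt}]
A \emph{tilt} of $V$ is a column vector $g\geq0$ on $\cZ$ with $Vg=\one$. The set of tilts is $\cG(V)$. The \emph{tilted channel} is $V_g(z|x)=V(z|x)g(z)$, and its output is denoted by $Z_g$.
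\end{definition}

The set $\cG(V)$ is a compact polytope containing $\one$. The factor $g(z)$ cancels in Bayes' rule, so tilting does not change posteriors. Hence, for $U-X-Z$,
\begin{equation}\label{eq:affine}
I(U;Z_g)=\sum_zP_Z(z)\,g(z)\,D(P_{U|Z=z}\|P_U).
\end{equation}
With $U$ ranging over finite random variables, we define
\[
F(W,V)=\sup_{P_{UX}}\Bigl[I(U;Y)-\max_{g\in\cG(V)}I(U;Z_g)\Bigr].
\]

\subsubsection{Overview of the capacity results}
Table~\ref{tab} lists the expressions for $C_\Lambda$ proved below.

\begin{table}[!t]
\centering
\begin{tabular}{l|l|l}
\toprule
Channels & $C_\Lambda(W,V)$ & Result\\
\midrule
$V$ of full column rank & $C_s(W,V)$ & Thms.~\ref{thm:simplex}, \ref{thm:free}\\
$V$ simplicial, e.g., binary input & $C_s(W,V^*)$ & Thm.~\ref{thm:simplex}\\
$W$ deterministic, or less noisy than every $V_g$ & $\min_gC_s(W,V_g)$ & Cor.~\ref{cor:minimax}\\
arbitrary & $\sup_k\frac1kF(W^k,V^k)$ & Thm.~\ref{thm:main}\\
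\bottomrule
\end{tabular}
\caption{Secrecy capacity at every output. The channel $V^*$ is given in Definition~\ref{def:simplex}.}
\label{tab}
\end{table}

\section{Bounding Information Density with Decoys}\label{sec:decoy}
We first show that a small exponential reweighting of an output distribution can be dominated by changing the input distribution. Linear programming duality expresses the price in terms of tilts.

\begin{proposition}\label{prop:lp}
Let $\rho$ be a distribution with full support on $\cX$, let $f:\cZ\to\mathbb R$, and put
\[
J=\max_{g\in\cG(V)}\sum_z(\rho V)(z)\,g(z)f(z).
\]
For every $\gamma>0$ and all sufficiently small $t>0$, there is a distribution $\mu$ on $\cX$ such that
\[
(\rho V)(z)\,e^{tf(z)}\leq e^{t(J+\gamma)}(\mu V)(z)\quad\text{for all }z\in\cZ.
\]
\end{proposition}
\begin{IEEEproof}
The linear program defining $J$ is feasible and bounded. Its dual yields a real row vector $w$ on $\cX$ with $\sum_xw(x)=J$ and $(wV)(z)\geq(\rho V)(z)f(z)$ for all $z$. Put $\mu=(1-tJ)\rho+tw$. Its entries sum to one, and they are non-negative for small $t$ because $\rho$ has full support. Moreover,
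\[
(\mu V)(z)\geq(\rho V)(z)\bigl(1+t(f(z)-J)\bigr)\geq(\rho V)(z)\,e^{t(f(z)-J-\gamma)},
\]
where the last inequality holds for small $t$ by comparing derivatives at $t=0$.
\end{IEEEproof}

Next, we turn the distributions $\mu$ into decoys. The other ingredients are known. Hashing on top of a channel code is standard \cite{csiszar,btv}, and hash functions of limited independence are used in \cite{tv} to handle a whole family of sources at once. Mixing with a data-independent distribution is used to remove the $\delta$ in differential privacy \cite{purify}. Here the mixing has to take place before a channel that Alice does not control, which is why Proposition~\ref{prop:lp} is needed.

We use the following bound \cite[Lemma~2.3]{br}. If $d\geq4$ is even and $\Sigma$ is a sum of $d$-wise independent random variables with values in $[0,1]$, then for all $a>0$,
\begin{equation}\label{eq:br}
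\bP\bigl[|\Sigma-\bE\Sigma|\geq a\bigr]\leq8\Bigl(\frac{d\,\bE\Sigma+d^2}{a^2}\Bigr)^{d/2}.
\end{equation}

\begin{proposition}\label{prop:decoy}
Let $U$ be finite, and let $\pi$ and all $\rho_u=P_{X|U=u}$ be distributions with full support on $\cX$. Put
\[
J_u=\max_{g\in\cG(V)}D(\rho_uV_g\|\pi V_g),\qquad J=\sum_uP_U(u)J_u.
\]
Then every rate $0<R<I(U;Y)-J$ is achievable with $\max_z\Lambda(S\to z)$ exponentially small in $n$.
\end{proposition}
\begin{IEEEproof}
Fix $\gamma>0$ with $R+J+8\gamma\leq I(U;Y)$, and let $n$ be large. Write $K_u=\rho_uV$ and $Q=\pi V$. Both are strictly positive. Proposition~\ref{prop:lp}, applied with $f=\log(K_u/Q)$ for each $u$, gives a common $t\in(0,1]$ and distributions $\mu_u$ such that
\begin{equation}\label{eq:letter}
K_u\,(K_u/Q)^t\leq e^{t(J_u+\gamma)}\mu_uV.
\end{equation}
Set $A=e^{n(J+3\gamma)}$ and $\eta=e^{-nt\gamma}$.

\emph{1) Channel code.} Apply the channel coding theorem with an input cost \cite{ckbook} to the channel from $U$ to $Y$. It gives $N\geq e^{n(I(U;Y)-\gamma)}$ codewords $u(j)$, with $N$ a power of two, that have vanishing maximal error probability and satisfy $\sum_{i=1}^nJ_{u_i(j)}\leq n(J+\gamma)$. Define
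\[
\rho^{(j)}=\bigotimes_i\rho_{u_i(j)},\qquad\mu^{(j)}=\bigotimes_i\mu_{u_i(j)},\qquad K^{(j)}=\rho^{(j)}V^n,\qquad\tilde K^{(j)}=\min\{K^{(j)},AQ^n\}.
\]
Multiplying \eqref{eq:letter} over the letters gives $K^{(j)}(K^{(j)}/Q^n)^t\leq\eta A^t\mu^{(j)}V^n$. Wherever $K^{(j)}>AQ^n$, this implies $K^{(j)}\leq\eta\mu^{(j)}V^n$. Therefore, at every output,
\begin{equation}\label{eq:split}
\tilde K^{(j)}\leq K^{(j)}\leq\tilde K^{(j)}+\eta\,\mu^{(j)}V^n.
\end{equation}

\emph{2) Hashing.} Let $M$ be the power of two in $[e^{nR},2e^{nR})$, and let $L=N/M$. Then $L\geq e^{n(J+6\gamma)}\geq A\eta^{-3}$. Identify the indices $j$ with the field of order $N$, and draw a uniformly random polynomial $\phi$ of degree less than $d$. Let $B_s$ be the set of $j$ for which the first $\log_2M$ bits of $\phi(j)$ equal $s$.

For fixed weights $r_j\in[0,1]$, the sum $\Sigma=\sum_{j\in B_s}r_j$ has $d$-wise independent terms and mean $\frac1M\sum_jr_j$. Take $a=\eta\,\bE\Sigma+\eta^{-2}$ in \eqref{eq:br}. Since $a^2\geq2\bE\Sigma/\eta+\eta^{-4}$, the right-hand side is at most
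\[
8\bigl(d\eta/2+d^2\eta^4\bigr)^{d/2}\leq8(d\eta)^{d/2}.
\]
We apply this for every $s$, with the weights $r_j=1$ and with the weights $r_j=\tilde K^{(j)}(z)/(AQ^n(z))$ for every $z$. There are $M(|\cZ|^n+1)=e^{O(n)}$ events. If $d$ is a large enough constant, then with probability at least $1-e^{-n}$ none of them occurs. Fix such a $\phi$. With $\bar K=\frac1N\sum_j\tilde K^{(j)}$, we obtain for all $s$
\begin{equation}\label{eq:balance}
\Bigl|\frac{|B_s|}L-1\Bigr|\leq2\eta,\qquad\Bigl|\frac1L\sum_{j\in B_s}\tilde K^{(j)}-\bar K\Bigr|\leq\eta\bar K+\eta Q^n.
\end{equation}

\emph{3) Decoys.} Let $P_s^0$ and $\bar\mu_s$ be the averages of $\rho^{(j)}$ and $\mu^{(j)}$ over $j\in B_s$. For all messages $s,s'$, \eqref{eq:split} and \eqref{eq:balance} give
\begin{align*}
P_s^0V^n&\geq(1-3\eta)\bar K-\eta Q^n,\\
(1-2\eta)P_{s'}^0V^n&\leq(1+\eta)\bar K+\eta Q^n+\eta\bar\mu_{s'}V^n.
\end{align*}
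The second line implies $\bar K\geq(1-3\eta)P^0_{s'}V^n-\eta Q^n-\eta\bar\mu_{s'}V^n$. Substituting into the first line yields
\begin{equation}\label{eq:pair}
P_s^0V^n\geq(1-6\eta)P_{s'}^0V^n-\eta\,(2\pi^n+\bar\mu_{s'})V^n.
\end{equation}
Put $\bar P^0=\sum_{s'}P_S(s')P^0_{s'}$ and $\theta=\sqrt\eta$. Define the decoy distribution $\nu$ and the encoder by
\begin{equation}\label{eq:encoder}
\nu=\frac23\pi^n+\frac13\sum_{s'}P_S(s')\bar\mu_{s'},\qquad P_s=(1-\theta)P_s^0+\theta\nu.
\end{equation}
Averaging \eqref{eq:pair} over $s'$ and using $6\eta\leq3\theta$, we get
\[
P_sV^n\geq(1-\theta)(1-6\eta)\bar P^0V^n+(\theta-3\eta)\nu V^n\geq(1-3\theta)\bar PV^n.
\]
By \eqref{eq:lower}, $\max_z\Lambda(S\to z)\leq-\log(1-3\theta)$, which is exponentially small. Bob decodes $j$ and outputs the index of its bin. His error probability is at most $\theta$ plus the maximal error probability of the channel code.
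\end{IEEEproof}

\begin{remark}[Non-uniform messages]
Inequality \eqref{eq:pair} holds for every pair of messages. The same leakage and error bounds therefore hold for any prior $P_S$ known to Alice, who uses that prior in \eqref{eq:encoder}.
\end{remark}

\begin{remark}[Complexity]
Count each biased coin flip and each draw of a letter as one step. Take the channel code to be a concatenated code \cite{forney} whose inner codewords obey the cost constraint. Decoding then takes polynomial time, and encoding takes expected polynomial time. Indeed, one can sample from $B_s$ by root finding, as in \cite{cg}. Draw a uniform field element $b$ with prefix $s$ and a uniform $l\in[d]$. Output the $l$-th distinct root of $\phi-b$ if it exists, and otherwise repeat. A round returns each $j\in B_s$ with probability $1/(dL)$, so $O(d)$ rounds are needed on average. The polynomial $\phi$ is drawn once at random, and we do not give an efficient way to certify it.
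\end{remark}

If $V$ has full column rank, then $\cG(V)=\{\one\}$, and the choice $\pi=P_X$ gives $J=I(U;Z)$. In general, $J$ can exceed $\max_gI(U;Z_g)$, because the tilt in $J_u$ may depend on $u$. The next statement closes this gap with an inner code that is secure against all tilts of $V^n$ at once, including those that are not products. Its concentration step is that of strong soft covering \cite{gcp}.

\begin{proposition}\label{prop:inner}
Let $P_{UX}$ have full support, and put $\pi=P_X$ and $I^*=\max_{g\in\cG(V)}I(U;Z_g)$. For every $0<R<I(U;Y)-I^*$, there is a sequence of codes in which every $P_s$ has full support, $I(S;Y^n)\geq nR-o(n)$, and
\[
\max_s\max_{g\in\cG(V^n)}D\bigl(P_s(V^n)_g\,\big\|\,\pi^n(V^n)_g\bigr)\to0.
\]
\end{proposition}
\begin{IEEEproof}
Fix $\gamma>0$ with $R+I^*+6\gamma<I(U;Y)$. Let $\rho_u$, $K_u$ and $Q$ be as before, and put $f(z)=D(P_{U|Z=z}\|P_U)$. For small $t\in(0,1]$ and some distribution $\mu$,
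\[
\sum_uP_U(u)K_u(z)\Bigl(\frac{K_u(z)}{Q(z)}\Bigr)^t=Q(z)\,\bE\Bigl[\Bigl(\frac{K_U(z)}{Q(z)}\Bigr)^t\Bigm|Z=z\Bigr]\leq Q(z)e^{t(f(z)+\gamma)}\leq e^{t(I^*+2\gamma)}(\mu V)(z).
\]
The first inequality holds because the conditional expectation is $1+tf(z)+O(t^2)$. The second follows from Proposition~\ref{prop:lp} and \eqref{eq:affine}.

Set $A=e^{n(I^*+3\gamma)}$ and $\eta=e^{-nt\gamma}$. For a codeword $U^n\sim P_U^n$, let $K=\bigotimes_iK_{U_i}$ and $\tilde K=\min\{K,AQ^n\}$. We have $\bE K=Q^n$ and $K-\tilde K\leq A^{-t}K(K/Q^n)^t$. Independence of the letters thus gives
\begin{equation}\label{eq:mean}
Q^n\geq\bE\tilde K\geq Q^n-\eta\,\mu^nV^n.
\end{equation}

For each of $M=\lceil e^{nR}\rceil$ messages, draw $L=\lceil e^{n(I^*+6\gamma)}\rceil$ independent codewords. Let $P_s$ be the average of $\bigotimes_i\rho_{U_i}$ over the codewords of $s$, which has full support. For fixed $s$ and $z$, the $L$ variables $\tilde K(z)/(AQ^n(z))$ are independent, lie in $[0,1]$, and have mean at most $1/A$. By the Chernoff bound, their sum falls more than $\eta L/A$ below its mean with probability at most
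\[
\exp\bigl(-\eta^2L/(2A)\bigr)\leq\exp(-e^{n\gamma}/2).
\]
This survives a union bound over $s$ and $z$. The total rate is below $I(U;Y)$, so Bob's expected error probability also vanishes. By \eqref{eq:mean}, there are thus codebooks with vanishing error probability and
\begin{equation}\label{eq:cover}
P_sV^n\geq Q^n-\eta\,(\pi^n+\mu^n)V^n\quad\text{for all }s.
\end{equation}
Fano's inequality gives $I(S;Y^n)\geq nR-o(n)$.

Now fix $s$ and $g\in\cG(V^n)$, and write $a=P_s(V^n)_g$ and $b=\pi^n(V^n)_g$. Since $(V^n)_g$ is a channel, multiplying \eqref{eq:cover} by $g$ shows that $\sum_z(a-b)^+=\sum_z(b-a)^+\leq2\eta$. Also, $a\leq c^nb$ with $c=1/\min_uP_U(u)$. Hence
\[
D(a\|b)\leq\sum_{z:\,a>b}\Bigl[(a-b)\log\frac ab+b\log\frac ab\Bigr]\leq2\eta\,(n\log c+1),
\]
which vanishes uniformly in $s$ and $g$.
\end{IEEEproof}

\section{Secrecy Capacity against Risk-averse Adversaries}\label{sec:cap}
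Concatenating the two codes of Section~\ref{sec:decoy} is optimal for every wiretap channel.

\begin{theorem}\label{thm:main}
For all channels $W$ and $V$ on finite alphabets,
\begin{equation}\label{eq:main}
C_\Lambda(W,V)=C_\Gamma(W,V)=\sup_{k\geq1}\frac1kF(W^k,V^k).
\end{equation}
Every positive rate below this value is achievable with $\max_z\Lambda(S\to z)$ exponentially small.
\end{theorem}
\begin{IEEEproof}
Since $C_\Lambda\leq C_\Gamma$, we bound $C_\Gamma$ from above and $C_\Lambda$ from below.

\emph{1) Upper bound.} Take a code with error probability $\delta$. By \eqref{eq:affine}, every $g\in\cG(V^n)$ satisfies $I(S;Z^n_g)\leq\max_z\Gamma(S\to z)$. Choosing $U=S$ and applying Fano's inequality, we get
\[
F(W^n,V^n)\geq(1-\delta)\log M-\log2-\max_z\Gamma(S\to z).
\]
Divide by $n$ and let $n\to\infty$.

\emph{2) Lower bound.} A code for $(W^k,V^k)$ is a code for $(W,V)$ with $1/k$ times the rate. Other block lengths are reached by appending fewer than $k$ fixed symbols, which changes no posterior. It is therefore enough to achieve every rate $0<R<F(W,V)$ for an arbitrary pair of channels.

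The objective defining $F$ is continuous in $P_{UX}$, because $\cG(V)$ is compact. We can thus choose $P_{UX}$ with full support and $R'$ such that $R<R'<I(U;Y)-I^*$. Take the code of Proposition~\ref{prop:inner} for the rate $R'$ and a large fixed length $m$. Apply Proposition~\ref{prop:decoy} to $(W^m,V^m)$, with the message of this code as $U$, its distributions $P_s$ as the $\rho_u$, and $\pi^m$ as the reference. The mutual information in that proposition is at least $mR'-o(m)$, and $J=o(1)$. For large $m$, their difference exceeds $mR$, so $R$ is achievable for $(W,V)$.
\end{IEEEproof}

\begin{corollary}\label{cor:bounds}
For all $W$ and $V$, we have $F(W,V)\leq C_\Lambda(W,V)\leq\min_{g\in\cG(V)}C_s(W,V_g)$.
\end{corollary}
\begin{IEEEproof}
The first inequality is the term $k=1$ in \eqref{eq:main}. For the second, note that $g^{\otimes n}\in\cG(V^n)$. By \eqref{eq:affine}, codes with $\max_z\Gamma(S\to z)=o(n)$ leak $o(n)$ mutual information over $V_g$, so \eqref{eq:ck} applies.
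\end{IEEEproof}

\subsection{Simplicial eavesdroppers}
Worst-case leakage depends only on the convex hull of the posteriors \cite{cfp}. The capacity has a single-letter form whenever this hull is a simplex.

\begin{definition}[\emph{Simplicial channel}]\label{def:simplex}
$V$ is \emph{simplicial} if it has linearly independent columns $v_1,\dots,v_r$ such that every column of $V$ is a non-negative combination of them. Summing all columns then gives $\one=\sum_jc_jv_j$ with $c_j\geq1$. We write $V^*$ for the channel with columns $c_1v_1,\dots,c_rv_r$.
\end{definition}

A channel of full column rank is simplicial, with $V^*=V$. Every binary-input channel is simplicial, and $V^*$ keeps only the outputs with the largest and the smallest likelihood ratio.

\begin{theorem}\label{thm:simplex}
If $V$ is simplicial, then $C_\Lambda(W,V)=C_s(W,V^*)$ for every $W$.
\end{theorem}
\begin{IEEEproof}
Each column of $(V^*)^n$ is a positive multiple of a column of $V^n$. Each column of $V^n$ is a non-negative combination of columns of $(V^*)^n$. A code therefore satisfies \eqref{eq:lower} for $V$ if and only if it does so for $V^*$, and $C_\Lambda(W,V)=C_\Lambda(W,V^*)$. The columns of $V^*$ are linearly independent, so $\cG(V^*)=\{\one\}$. Both bounds in Corollary~\ref{cor:bounds} then equal $C_s(W,V^*)$.
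\end{IEEEproof}

\begin{example}\label{ex:bsc}
Let $W$ and $V$ be binary symmetric with crossover probabilities $p<q\leq1/2$. Then $C_\Lambda=h(q)-h(p)$. Now suppose that on each letter, with probability $\lambda>0$, Eve's crossover probability drops to $q_0<q$ and she is told so. Then $V^*$ is binary symmetric with parameter $q_0$, and $C_\Lambda=\max\{h(q_0)-h(p),0\}$ however small $\lambda$ is. The case $q_0=0$, $q=1/2$ is the erasure channel, for which $C_\Lambda=0$.
\end{example}

\subsection{When the lower bound is free}
Full column rank is also necessary for the lower bound to cost nothing.

\begin{theorem}\label{thm:free}
The equality $C_\Lambda(W,V)=C_s(W,V)$ holds for every $W$ if and only if $V$ has full column rank after its proportional columns are merged.
\end{theorem}
\begin{IEEEproof}
Proportional columns induce the same posterior, so merging them changes neither capacity. Assume that this has been done. Sufficiency follows from Theorem~\ref{thm:simplex}.

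Conversely, assume equality for every $W$, and let $V\psi=0$ with $\max_z|\psi(z)|\leq1$. We show that $\psi=0$. Both $g_\pm=\one\pm\psi$ are tilts. For $W=V_{g_\pm}$, Corollary~\ref{cor:bounds} gives $C_\Lambda(W,V)=0$, so $C_s(W,V)=0$. Hence $I(X;Z_{g_\pm})\leq I(X;Z)$ for every input distribution $P$. By \eqref{eq:affine}, the two left-hand sides average to $I(X;Z)$, so both equal it. Expanding $I(X;Z_{g_+})-I(X;Z)=0$ shows that
\[
\Psi(P)=\sum_z\psi(z)\,(PV)(z)\log(PV)(z)
\]
is linear in $P$.

Let $P$ be uniform. The vectors $v_z=V(z|\cdot)/(PV)(z)$ are distinct and have equal sums. We can therefore choose a vector $w$ with zero sum for which the numbers $a_z=w\cdot v_z$ are distinct. For all small $t$,
\[
0=\frac{d^2}{dt^2}\Psi(P+tw)=\sum_z\frac{\psi(z)(PV)(z)\,a_z^2}{1+ta_z}.
\]
The functions $t\mapsto1/(1+ta_z)$ are linearly independent, so $\psi(z)=0$ whenever $a_z\neq0$. At most one $z$ remains. Since $V\psi=0$ and $V$ has no zero column, $\psi$ vanishes there as well.
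\end{IEEEproof}

In statistical terms, the condition says that Eve's minimal sufficient statistic is \emph{complete} \cite{ls}.

\subsection{Further single-letter cases}
For non-simplicial $V$, the bounds of Corollary~\ref{cor:bounds} still meet under conditions on the main channel. Recall that $W$ is \emph{less noisy} than $V_g$ if $I(U;Y)\geq I(U;Z_g)$ for all $P_{UX}$.

\begin{corollary}\label{cor:minimax}
We have $C_\Lambda(W,V)=\min_gC_s(W,V_g)=\max_{P_X}\min_g\varphi(P_X,g)$, with $g$ ranging over $\cG(V)$, in each of the following cases.
\begin{enumerate}
\item $W$ is deterministic, and $\varphi=H(Y|Z_g)$.
\item $W$ is less noisy than every $V_g$, and $\varphi=I(X;Y)-I(X;Z_g)$. This condition holds if $W$ has full column rank and $V$ is a degraded version of $W$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first case, $I(U;Y)-I(U;Z_g)\leq I(U;Y|Z_g)\leq\varphi$, with equality for $U=Y$. In the second, $I(U;Y)-I(U;Z_g)=\varphi-[I(X;Y|U)-I(X;Z_g|U)]\leq\varphi$, with equality for $U=X$. In both cases, then, $C_s(W,V_g)=\max_{P_X}\varphi$ and $F(W,V)=\max_{P_X}\min_g\varphi$.

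The function $\varphi$ is continuous, and it is affine in $g$ by \eqref{eq:affine}. It is concave in $P_X$, since conditioning on a variable $T$ with $T-X-(Y,Z_g)$ lowers it by $I(T;Y|Z_g)$ in the first case and by $I(T;Y)-I(T;Z_g)\geq0$ in the second (see also \cite{vandijk}). By the minimax theorem, the bounds of Corollary~\ref{cor:bounds} coincide.

Finally, let $V=WE$ with $E$ stochastic and $W$ of full column rank. Then $Vg=\one$ forces $Eg=\one$, so $V_g=WE_g$ is a degraded version of $W$.
\end{IEEEproof}

\subsection{The need for regularization}
Unlike in \eqref{eq:ck}, one letter does not always suffice in \eqref{eq:main}.

\begin{proposition}\label{prop:super}
There are channels $W,V$ with $F(W^2,V^2)>2F(W,V)$.
\end{proposition}
\begin{IEEEproof}
Information is measured in bits in this proof. Let $\lambda>0$ be small and $\tau=\lambda^{3/2}$.

\emph{1) The channels.} The four main inputs are $X=(T,B)\in\{\pm1\}\times\{0,1\}$. With probability $1-\lambda$, Bob receives $X$. Otherwise he receives a pair $\tilde Y=(Y_{+1},Y_{-1})$, where $Y_T=B$ and $Y_{-T}$ is an independent fair bit. He knows which case occurred. Eve receives $T$ and an independent fair sign $\xi$. She also receives $B$ with probability $\frac12+\tau\xi T$, and an erasure otherwise. Let $\pi$ be uniform on the main inputs.

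View $\xi$ as a vector on Eve's twelve outputs, and choose a basis of the vectors orthogonal to both $\one$ and $\xi$. For each basis vector $v$, add an input whose rows are $\pi W$ for Bob and $\pi V+\kappa v$ for Eve, with $\kappa>0$ small. The kernel of the enlarged matrix $V$ is spanned by $\xi$. Hence $\cG(V)=\{\one+\sigma\xi:|\sigma|\leq1\}$, and every $g\in\cG(V^2)$ has the form
\begin{equation}\label{eq:twotilt}
g(z_1,z_2)=1+\xi_1\alpha(z_2)+\xi_2\beta(z_1).
\end{equation}

\emph{2) One letter.} Replacing each added input by a draw from $\pi$ preserves $I(U;Y)$. It changes each conditional law of $Z_g$ given $U$ by $O(\kappa)$, and hence changes $I(U;Z_g)$ by an amount $o_\kappa(1)$ that vanishes uniformly as $\kappa\to0$. So consider the main inputs only. Put
\[
b_\pm=P_T(\pm1)\,I(U;B|T=\pm1),\qquad b=b_++b_-\leq1,\qquad\Delta=I(U;X|\tilde Y).
\]
Then $I(U;Y)=I(U;T)+b-\lambda\Delta$ and $I(U;Z_g)=I(U;T)+b/2+\sigma\tau(b_+-b_-)$. The objective defining $F$ is therefore
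\begin{equation}\label{eq:obj}
b/2-\tau|b_+-b_-|-\lambda\Delta.
\end{equation}

We claim that there is an absolute constant $c>0$ such that $|b_+-b_-|\leq3/4$ implies $1-b+\Delta\geq c$. These quantities are continuous functions of the law of the posterior $P_{X|U}$, and such laws form a weakly compact set. If the claim failed, some limit would have $b=1$, $\Delta=0$ and $|b_+-b_-|\leq3/4$. Then $b_\pm\geq1/8$, so all four inputs have positive probability. Since $\Delta=0$ and $U-X-\tilde Y$, two inputs that can produce the same $\tilde Y$ induce the same conditional law of $U$. Any two inputs with different $T$ can do so. Thus $U$ is independent of $X$, contradicting $b=1$.

By the claim, \eqref{eq:obj} is at most $\frac12-\min\{\frac34\tau,c\lambda\}$. For small $\lambda$, this gives
\[
F(W,V)\leq\tfrac12-\tfrac34\tau+o_\kappa(1).
\]

\emph{3) Two letters.} Let $U=(B_1,B_2)$ be uniform, and let $T_1=T_2$ be an independent fair sign. Bob recovers $U$ if at least one letter arrives intact, so $I(U;Y^2)\geq2-2\lambda^2$. By \eqref{eq:affine}, $I(U;Z_g^2)$ is the expectation of $g$ times the number of unerased bits. Using \eqref{eq:twotilt}, we find
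\[
I(U;Z_g^2)=1+\tau(\bar\alpha+\bar\beta),\qquad\bar\alpha=\bE[T\alpha(Z)],\quad\bar\beta=\bE[T\beta(Z)],
\]
where the expectations are over one letter with input $\pi$. To bound them, let the two letters instead have \emph{independent} inputs drawn from $\pi$. As in the game of guessing a neighbor's input \cite{gyni}, we compare each $\xi$ with the other letter's $T$. Since $g\geq0$,
\[
0\leq\bE\bigl[g(Z_1,Z_2)(1-\xi_1T_2)(1-\xi_2T_1)\bigr]=1-\bar\alpha-\bar\beta.
\]
Hence $\frac12F(W^2,V^2)\geq\frac12-\frac12\tau-\lambda^2$. This exceeds the bound on $F(W,V)$ once $\lambda$, and then $\kappa$, is small enough.
\end{IEEEproof}

\section{Relationship to Other Guarantees}\label{sec:rel}
\subsection{Non-vanishing leakage}
Privacy parameters are usually constants. Let $C_\Lambda(\delta,\epsilon)$ be the supremum of rates of code sequences that have error probability at most $\delta$ and $\max_z\Lambda(S\to z)\leq\epsilon$ for all large $n$.

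We use the strong converse for the wiretap channel \cite{gw,tw}. Suppose that the error probability is at most $\delta$ and the total variation between $P_{SZ^n}$ and $P_SP_{Z^n}$ is at most $\delta'$, where $\delta+\delta'<1$. Then the rate is asymptotically at most $C_s$.

\begin{corollary}\label{cor:fixed}
Let $(W,V)$ satisfy the assumptions of Theorem~\ref{thm:simplex} or Corollary~\ref{cor:minimax}. For $0<\delta<1$ and $0<\epsilon<\infty$,
\[
C_\Lambda(\delta,\epsilon)=\begin{cases}C_\Lambda(W,V)&\text{if }\delta<e^{-\epsilon},\\ \max_{P_X}I(X;Y)&\text{if }\delta>e^{-\epsilon}.\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
In both settings $C_\Lambda(W,V)=C_s(W,V_g)$ for some tilt $g$, since $V^*$ is a tilted channel with its zero columns removed. Under \eqref{eq:lower}, every posterior is within total variation $1-e^{-\epsilon}$ of the prior. The same holds on average over the outputs of $V_g$. If $\delta<e^{-\epsilon}$, the strong converse bounds the rate by $C_s(W,V_g)$, and this rate is achievable.

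If $\delta>e^{-\epsilon}$, take a capacity-achieving code for $W$ and, with probability $e^{-\epsilon}$, encode an independent uniform message in place of $S$. This satisfies \eqref{eq:lower} and has error probability at most $e^{-\epsilon}+o(1)$. No higher rate is possible, by the strong converse to the channel coding theorem \cite{ckbook}.
\end{IEEEproof}

\subsection{Upper bounds on information density}
At the level of rates, the two implications of \cite[Props.~1 and~2]{grosse} behave differently. An upper bound can always be exchanged for a lower bound, with no dependence on $p_{\min}$, but the reverse exchange can lose rate.

\begin{corollary}\label{cor:pml}
Let $R$ be achievable with $\max_z\ell(S\to z)=o(n)$. Then $R\leq C_\Lambda(W,V)$. For binary symmetric channels with $p<q<1/2$, moreover,
\[
R\leq C_\Lambda(W,V)-(q-p)\log\frac{1-q}q.
\]
\end{corollary}
\begin{IEEEproof}
The first claim follows from $\Gamma(S\to z)\leq\ell(S\to z)$ and Theorem~\ref{thm:main}. For the second, take a code with error probability $\delta$ and $\max_z\ell(S\to z)\leq\epsilon\leq\log M$. Applied to $Z^n$, Bob's decoder returns $S$ with probability at most $e^\epsilon/M$. The divergence between the laws of $(S,X^n,Y^n)$ and $(S,X^n,Z^n)$ is $nD(p\|q)$, so data processing gives
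\[
nD(p\|q)\geq(1-\delta)(\log M-\epsilon)-\log2.
\]
Thus $R\leq D(p\|q)=h(q)-h(p)-(q-p)\log\frac{1-q}q$, and Example~\ref{ex:bsc} completes the proof.
\end{IEEEproof}

For $p=0.1$ and $q=0.2$, the lower bound alone permits about $0.253$ bits per channel use. PML, LIP and ALIP with any fixed finite parameters permit at most $0.053$ bits.

\subsection{Discussion}
It is observed in \cite{grosse} that $\Lambda$ is not a difference between initial and remaining uncertainty. The quantity $\Gamma$ is such a difference, and Theorem~\ref{thm:main} shows that the two lead to the same capacity. Because $\Lambda$ decays exponentially for our codes, they even satisfy $H(S|Z^n=z)\geq\log M-o(1)$ at every output.

The guarantee has two limitations. First, it concerns Eve's posterior given $Z^n$ alone. It need not survive if she also learns that no decoy was sent. Second, $C_\Lambda$ is discontinuous in $V$, as Example~\ref{ex:bsc} shows. Alice does not need to know $V$ exactly, however. By \eqref{eq:lower}, a code for $V$ gives the same guarantee for every channel whose columns are non-negative combinations of the columns of $V$.

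\section{Conclusion}
We characterized the secrecy capacity of finite-alphabet wiretap channels under a vanishing lower bound on information density at every output. Decoys make this guarantee free when the eavesdropper's channel has full column rank, whereas an upper bound costs rate even for binary symmetric channels. For binary inputs, the capacity is the classical one against the channel formed by Eve's two extreme outputs. In general our formula is regularized, and its first term can be strictly suboptimal. Whether a different single-letter formula covers all non-simplicial eavesdroppers, and whether Corollary~\ref{cor:fixed} extends to all of them, remains open.

\end{document}
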